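# The Exact Sure Screening Threshold of the Sparse MLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparsity-restricted maximum likelihood estimator (SMLE) screens $p$ features by fitting the best generalized linear model that uses $k$ of them. Its original sure screening guarantee needs coefficients of larger order than $k\sqrt{\log p/n}$, and later guarantees for oversized best subsets also deteriorate with $k$. We show that the screening size has no first-order cost when each feature is appreciably correlated with only $p^{o(1)}$ others. We define an index $\Gamma_n$, of the order of $n$ times the smallest squared non-zero coefficient. If $\Gamma_n/\log p$ stays above one, the SMLE retains all relevant features, simultaneously over the admissible $k$. If it stays below one, the SMLE fails for all these $k$. For fixed designs, the admissible sizes include all those of the original theorem. For correlated Gaussian designs, they extend to $k=o(n/\log p)$. For independent Gaussian features, no screening method has a smaller threshold.

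**Keywords:** Best subset selection; Generalized linear models; Minimum signal strength; Phase transition; Sure screening property

## 1. INTRODUCTION

When a regression has far more candidate features than observations, it is common to draw up a short list of features before building a model. A feature left off the list cannot be recovered later, so the list must contain every relevant feature with high probability. Fan and Lv (2008) named this the sure screening property and proved it for marginal correlation ranking. Because the number $q$ of relevant features is unknown, the length $k$ of the list is usually chosen generously. It is therefore important to know what a generous choice costs.

Xu and Chen (2014) proposed to screen features jointly, by maximizing the likelihood over coefficient vectors with at most $k$ non-zero entries. Let $\beta_{\min}$ be the smallest absolute value of a non-zero coefficient. Their main result (Theorem 2) assumes $\log p=O(n^m)$, $\beta_{\min}\ge w_1n^{-\tau_1}$ and $q<k\le w_2n^{\tau_2}$. It gives sure screening of this SMLE when

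$$\tau_1+\tau_2<(1-m)/2. \tag{1}$$

In effect, $\beta_{\min}$ must dominate $k\sqrt{\log p/n}$.

Later work has weakened this requirement in several settings. For best subsets in linear models, the margin condition of Guo et al. (2020, Theorem 2.3) requires the order $\sqrt{(k-q+1)\log p/n}$. Guarantees for hard thresholding pursuit carry a similar square root of the sparsity level (Shen and Li (2017), Yuan et al. (2018)). Huang et al. (2018) reach the order $\sqrt{\log p/n}$ for an iterative algorithm when all pairwise correlations are at most $1/(4k)$. Huang et al. (2020) do so for generalized linear models (GLMs) under an $\ell_1$–$\ell_\infty$ invertibility condition. Optimal orders are also known when the model size is given or is chosen by a penalty (Shen et al. (2012), Gao and Aragam (2025)). The closest result with a sharp constant is that of Roy et al. (2022). They find the threshold $n\beta_{\min}^2=2\log p$ for the linear model with independent Gaussian features, $p$ polynomial in $n$, and $k=q=O(\log p)$.

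In this paper, we find the exact threshold for an oversized SMLE in GLMs with correlated features. The threshold does not depend on $k$, and the signal requirement (1) becomes $\tau_1<(1-m)/2$. For fixed designs, we add a sparsity condition on the correlations, and we show by an example that it cannot be dropped. It allows correlations of constant size and places no bound on a condition number beyond the usual sparse eigenvalue assumption. For Gaussian designs, we also enlarge the range of $k$ from $o(\sqrt{n/\log p})$, which (1) forces, to $o(n/\log p)$.

The reason behind these results is that each place on the list is worth $\log p$ units of log-likelihood, the gain from the best unused noise feature. We therefore compare the SMLE with models obtained from it by exchanging a few features. Splitting a model into components of a correlation graph is an idea of Ji and Jin (2012) and Jin et al. (2014). For large $k$, the sample correlations between components are no longer negligible. We handle this by making exchanges that preserve the variance of the exchanged part of the linear predictor.

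Section 2 introduces the model and the index $\Gamma_n$. Sections 3 and 4 treat fixed and Gaussian designs, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. MODEL SETTING AND THE SEPARATION INDEX

Given the $n\times p$ design $X$ with rows $x_i^T$, the responses $y_i$ are independent with densities $\exp\{\theta_iy-b(\theta_i)+c(y)\}$, where $\theta_i=x_i^T\beta^*$. The family is fixed and non-degenerate, with natural parameter space $\Theta$. The true model is $s^*=\{j:\beta^*_j\ne0\}$, of size $q\ge1$. The log-likelihood and the SMLE are

$$\ell_n(\beta)=\sum_{i=1}^n\{y_ix_i^T\beta-b(x_i^T\beta)\},\qquad \hat\beta_{[k]}\in\arg\max_{\|\beta\|_0\le k}\ell_n(\beta).$$

Let $\hat s_k$ be the support of $\hat\beta_{[k]}$. We consider all sizes $q\le k\le K$, where $p\to\infty$ and $q,K,\beta^*$ may vary with $n$. Under our conditions maximizers exist with probability tending to one, and the results hold for every choice of them. The letters $c,C$ denote positive constants that may change between occurrences.

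For a fixed design, let $H=\sum_ib''(\theta_i)x_ix_i^T$. For a Gaussian design with covariance $\Sigma$, let $H=nv\Sigma$, where $v=Eb''(\theta_1)$. Write $V_s$ for the vectors in $\mathbb R^p$ supported on $s$, and define

$$\Lambda(s)=\frac12\min_{\beta\in V_s}(\beta-\beta^*)^TH(\beta-\beta^*),\qquad \Gamma_n=\min_{|s|<q}\frac{\Lambda(s)}{q-|s|}. \tag{2}$$

Thus $\Gamma_n$ is the smallest loss of fit per place saved by a model smaller than $s^*$. That model may contain irrelevant features acting as proxies. The index is a variant of the degree of separation of Shen et al. (2012), with the number of places saved as the denominator.

Under the eigenvalue conditions below, for $|s|\le q$,

$$\Lambda(s)\ge cn\beta_{\min}^2|s^*\setminus s|,\qquad cn\beta_{\min}^2\le\Gamma_n\le\frac12\min_{j\in s^*}H_{jj}\beta_j^{*2}\le Cn\beta_{\min}^2. \tag{3}$$

The lower bounds hold because $\beta-\beta^*$ equals $-\beta^*$ on $s^*\setminus s$. The upper bound comes from $s=s^*\setminus\{j\}$.

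## 3. SURE SCREENING UNDER FIXED DESIGNS

We use the following conditions.

**A1** $|x_{ij}|\le C$, the $\theta_i$ lie in a fixed compact subset of the interior of $\Theta$, and $qK^2\log p=o(n)$.

**A2** $\lambda_{\min}(H_{ss}/n)\ge c$ for every $s\supset s^*$ with $|s|\le3K$.

**A3** Each row of $H/n$ has at most $D$ entries larger than $\delta_n$ in absolute value, where $\delta_nK\sqrt q\to0$ and $\log(KD)=o(\log p)$.

Condition A2 is Condition T3 of Xu and Chen (2014), imposed only at $\beta^*$. Part (a) of Theorem 1 uses it only for $|s|\le2K$, as they do. The growth condition in A1 follows from their assumptions. Indeed, bounded $\theta_i$ and T3 give $q\beta_{\min}^2\le\|\beta^*\|_2^2\le C$, so (1) yields $qk^2\log p=O(n^{2\tau_1+2\tau_2+m})=o(n)$.

Condition A3 is the added assumption, and it is mild in ultra-high dimension. Suppose the rows are an i.i.d. sample satisfying A1, with $\Sigma=Ex_1x_1^T$. By Hoeffding's inequality, all entries of $H/n$ are within $C\sqrt{\log p/n}$ of their means with probability tending to one. Each row of $EH/n$ has Euclidean norm at most $C\lambda_{\max}(\Sigma)$. We may therefore take $\delta_n=C\sqrt{\log p/n}$ and $D=Cn\lambda_{\max}^2(\Sigma)$. So A3 holds whenever $\log\{n\lambda_{\max}(\Sigma)\}=o(\log p)$. This includes the regime of Fan and Lv (2008), in which $\log p$ is a power of $n$ and $\lambda_{\max}(\Sigma)$ is at most a power of $n$.

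**Theorem 1.** *Assume A1–A3.*

*(a) If $\liminf\Gamma_n/\log p>1$, then $P(s^*\subset\hat s_k\text{ for all }q\le k\le K)\to1$.*

*(b) If $\limsup\Gamma_n/\log p<1$, then $P(s^*\subset\hat s_k\text{ for some }q\le k\le K)\to0$.*

By (3), it suffices that $\beta_{\min}\ge C\sqrt{\log p/n}$. The result covers linear, logistic and Poisson regression. Since it is simultaneous in $k$, the size may be chosen from the data within $[q,K]$.

For illustration, take $q$ bounded, $m<1/3$, and the size $k\asymp n^{1/3}\log n$ used by Xu and Chen (2014). Condition (1) requires $\tau_1<1/6-m/2$, whereas Theorem 1 requires $\tau_1<1/2-m/2$.

Without A3, the bound (8) in the Appendix still gives sure screening at the familiar order $\beta_{\min}\ge C\sqrt{K\log p/n}$. The following example shows that the dependence on the size cannot then be removed.

**Example.** Fix $k=K\ge2$. Let $h_1,\dots,h_n$ be the columns of a Hadamard matrix, and let $X$ have columns $h_1$ and $h_j+h_1/\sqrt k$ for $2\le j\le p=n$. Consider the linear model with standard normal errors, $s^*=\{1\}$ and $\beta_1^*=\sqrt{2k\log p/n}$. Then A1 and A2 hold with absolute constants, and $\Gamma_n=k\log p$.

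Let $\xi_j$ be the coordinates of the error in the basis $h_j/\sqrt n$. A model $s$ of size $k$ that omits feature 1 has residual sum of squares

$$\sum_{j>1}\xi_j^2-\sum_{j\in s}\xi_j^2+\frac12\Big(\sqrt{2k\log p}+\xi_1-k^{-1/2}\sum_{j\in s}\xi_j\Big)^2 .$$

The $k$ largest $\xi_j$ equal $\sqrt{2\log p}+o_p(1)$. Choosing them reduces $\sum_{j>1}\xi_j^2$ by $\{2k+o_p(1)\}\log p$. A model containing feature 1 reduces it by at most $\{2k-2+o_p(1)\}\log p$. Hence $P(s^*\subset\hat s_k)\to0$.

## 4. SURE SCREENING UNDER GAUSSIAN DESIGNS

For Gaussian features, the same threshold holds for much longer lists and much larger true models. We assume the following.

**A1′** $\Theta=\mathbb R$, the functions $b''$ and $b'''$ are bounded, and $K\log p=o(n)$.

**A2′** The $x_i$ are independent $N(0,\Sigma)$ vectors with $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma_{ss})\ge c$ for $|s|\le4K$. Also, $\lambda_{\max}(\Sigma_{s^*s^*})\le C$ and $\|\beta^*\|_2\le C$.

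**A3′** $\log\{n\lambda_{\max}(\Sigma)\}=o(\log p)$.

Condition A1′ covers linear and logistic regression. Neither $\Sigma$ nor its inverse needs to have any zero entries, and no irrepresentable condition is imposed.

**Theorem 2.** *Under A1′–A3′, both conclusions of Theorem 1 hold, with $H=nv\Sigma$ in (2).*

In the notation of (1), sure screening therefore holds when $\tau_1<(1-m)/2$ and $\tau_2<1-m$. When $\Sigma$ is the identity, $\Gamma_n=nv\beta_{\min}^2/2$, and the threshold is

$$\beta_{\min}=\sqrt{\frac{2\log p}{nv}}.$$

A standard change of measure shows that no other method can lower it.

**Theorem 3.** *Assume A1′–A3′ with $\Sigma$ the identity, and suppose $\limsup\Gamma_n/\log p<1$. For any rule that retains at most $K$ features, the coordinates of $\beta^*$ can be permuted so that the probability of retaining all relevant features tends to zero.*

## 5. SUMMARY AND CONCLUSIONS

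We have shown that sure screening by the SMLE has a sharp transition at $\Gamma_n=\log p$, at the same place for all admissible screening sizes. Compared with the original guarantee, this removes a factor $k$ from the required signal and identifies the constant. It also supports the observation of Xu and Chen (2014) that the method is insensitive to $k$ in simulations.

Like their main theorem, our results concern the global maximizer and not the output of a particular algorithm. They do not cover the boundary case $\Gamma_n/\log p\to1$, or designs in which a strong common factor affects a polynomial number $p^{c}$ of the features. Poisson regression is covered by Theorem 1 only.

## APPENDIX: PROOFS

Put $L=\log p$, $\lambda=\sqrt{2L}$ and $\rho=\sqrt{KL}$. Let $S=\nabla\ell_n(\beta^*)$, and write

$$\langle w,w'\rangle=w^THw',\qquad\|w\|^2=\langle w,w\rangle,\qquad f(w)=S^Tw-\|w\|^2/2 .$$

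Orthogonality refers to this inner product. We write $\Pi_s$ for the orthogonal projection onto $V_s$, and $V_J\ominus V_I$ for the orthogonal complement of $V_I$ in $V_J$. The vector $w_s$ is $w$ with the entries outside $s$ set to zero. In the Gaussian case $c\le v\le C$, because $\theta_1$ has bounded variance.

Call a vector *sparse* if it is supported on a set covered by A2 or A2′. Sparse vectors satisfy

$$\|w\|_1\le C(\|w\|_0/n)^{1/2}\|w\|. \tag{4}$$

Two distinct features are *neighbours* if $|H_{jl}|>n\delta_n$. In the Gaussian case we take $\delta_n=vn^{-2}$. Then A3 holds with $D=n^4\lambda_{\max}^2(\Sigma)$. Disjoint sets are *separated* if no member of one is a neighbour of a member of another. For vectors supported on a union of separated sets, deleting the entries of $H$ between different sets changes $\langle w,w'\rangle$ by at most

$$n\delta_n\|w\|_1\|w'\|_1. \tag{5}$$

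Statements about the data are made on events whose probability tends to one. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the sets, vectors and sizes $k$ involved.

We first describe the score.

**Lemma 1.** *Assume either set of conditions, and let $R\supset s^*$ be non-random with $|R|\le2K$. For some $\epsilon_n\to0$, the following hold with probability tending to one.*

*(a) $|S^Tw|\le\lambda(1+\epsilon_n|\omega|)^{1/2}\|w\|$ for every connected set $\omega$ with $|\omega|\le K$ and every $w\in V_\omega$.*

*(b) $|S^Tw|\le\epsilon_n(|J\setminus I|L)^{1/2}\|w\|$ whenever $I\subset R\subset J$, $|J\setminus R|\le K$, every connected component of $J$ meets $R$, and $w\in V_J\ominus V_I$.*

*(c) For every set of at most $3K$ features, there are $K$ further features, separated from it and from each other, that satisfy $|S_j|\ge(1-\epsilon_n)\lambda H_{jj}^{1/2}$.*

*Proof.* It suffices to prove each claim for an arbitrary fixed $\epsilon\in(0,1)$. Consider first a fixed design. Let $\|w\|=1$ and $\|w\|_1\le C\sqrt{K/n}$, and put $\psi(t)=\log E\exp(tS^Tw)$. For $t=O(\rho)$ we have $\max_i|tx_i^Tw|=O(K\sqrt{L/n})=o(1)$. Hence

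$$\psi''(t)=\sum_ib''(\theta_i+tx_i^Tw)(x_i^Tw)^2=1+o(1),\qquad P(S^Tw\ge t)\le e^{-(1-o(1))t^2/2}\quad(t\ge 0). \tag{6}$$

The unit sphere of an $N$-dimensional space has a $(1/L)$-net of size at most $(3L)^N=p^{o(N)}$. Passing to this net changes the supremum of a linear form by a factor $1+o(1)$.

A connected set can be listed so that each element after the first is a neighbour of an earlier one. So there are at most $p(KD)^{N-1}=p^{1+o(N)}$ connected sets of size $N\le K$. Similarly, listing $R\setminus I$ and then $J\setminus R$ shows that at most $(5KD)^N=p^{o(N)}$ pairs in (b) have $|J\setminus I|=N$. By (6), the failure probabilities of (a) and (b) are at most $\sum_{N\ge1}p^{-\epsilon^2N/4}=o(1)$.

For (c), we combine a second moment bound with concentration, as in Frieze (1990). Put $Z_j=S_j/H_{jj}^{1/2}$ and $t=\lambda\sqrt{1-\epsilon}$. Tilt the law of $Z_j$ exponentially so that its mean is $t+2$. By (6), the tilting parameter is $(1+o(1))t$, and the tilted probability of $[t,t+4]$ is at least $1/2$. Together with the upper bound in (6), this gives $P(Z_j\ge t)=p^{\epsilon-1+o(1)}$.

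For non-neighbours, $\operatorname{var}(Z_j+Z_l)=2+o(1)$, so (6) gives $P(Z_j\ge t,Z_l\ge t)\le p^{2\epsilon-2+o(1)}$. The number of $Z_j\ge t$ thus has mean $p^{\epsilon+o(1)}$ and second moment at most $p^{2\epsilon+o(1)}$. Let $Z^\circ$ be the $\lceil p^{\epsilon/2}\rceil$-th largest $Z_j$. The Paley–Zygmund inequality gives $P(Z^\circ\ge t)\ge p^{-o(1)}$.

Replacing $y_i$ by $y_i'$ changes $Z^\circ$ by at most $Cn^{-1/2}|y_i-y_i'|$, and the $y_i$ have uniformly bounded exponential moments near zero. The Doob martingale decomposition therefore gives $E\exp\{t'(Z^\circ-EZ^\circ)\}\le\exp(Ct'^2)$ for $|t'|\le c\sqrt n$. So $P(|Z^\circ-EZ^\circ|>a\lambda)\le2p^{-ca^2}$ for every fixed $a>0$. It follows that $Z^\circ\ge t-2a\lambda$ with probability tending to one. For small $a$, this exceeds $(1-\epsilon)\lambda$. Since $4K(D+1)=o(p^{\epsilon/2})$, greedy selection proves (c).

The same argument applies to an $N(0,H)$ vector, with Gaussian concentration in the last step. For a Gaussian design, put $r_0=y-b'(X\beta^*)$, $w_0=\beta^*/\|\beta^*\|$ and $w^\circ=w-\langle w,w_0\rangle w_0$. The vectors $Xw^\circ$ are jointly independent of $(X\beta^*,y)$. With an independent standard normal $\xi$, the formula

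$$\tilde S^Tw=\langle w,w_0\rangle\xi+\sqrt{nv}\,r_0^TXw^\circ/\|r_0\|_2$$

therefore defines an $N(0,H)$ vector. Chebyshev's inequality gives $\|r_0\|_2^2=nv\{1+o_p(1)\}$ and $S^Tw_0=O_p(1)$. Hence $S^Tw=\{1+o_p(1)\}\tilde S^Tw+O_p(1)\|w\|$ uniformly in $w$, and (a)–(c) transfer to $S$. ∎

The next lemma controls the Hessian for Gaussian designs. Let $M=E\{b''(\theta_1)x_1x_1^T\}$.

**Lemma 2.** *Under A1′–A3′, $cH\preceq nM\preceq CH$. Moreover, for any fixed $C_0$, with probability tending to one,*

$$\|Xw\|_2\le C\|w\|,\qquad\sum_ib''(\eta_i)(x_i^Tw)(x_i^Tw')=nw^TMw'+o(\|w\|\|w'\|), \tag{7}$$

*uniformly over $w,w'\in V_s$, $|s|\le4K$, and $\|\eta-X\beta^*\|_2\le C_0\rho$.*

*Proof.* Normalize so that $w^T\Sigma w=1$. For a large constant $t_0$,

$$E\{(x_1^Tw)^2;|\theta_1|>t_0\}\le\{3P(|\theta_1|>t_0)\}^{1/2}\le1/2.$$

Since $b''$ is bounded, and bounded away from zero on $[-t_0,t_0]$, the first claim follows.

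By polarization we may take $w'=w$. The $(1/L)$-nets of all the spheres involved have $e^{O(KL)}=e^{o(n)}$ points in total. Bernstein's inequality on these nets gives the bound on $\|Xw\|_2$, and gives (7) for $\eta=X\beta^*$.

Let $a\to\infty$ with $a^2\rho=o(\sqrt n)$, and put $\phi(w)=\{\sum_i(|x_i^Tw|-a)_+^2\}^{1/2}$. This is a 1-Lipschitz function of $Xw$ with mean $o(\sqrt n)$. Gaussian concentration on the same nets gives $\sup_w\phi(w)=o(\sqrt n)$. Consequently,

$$\sum_i|b''(\eta_i)-b''(\theta_i)|(x_i^Tw)^2\le Ca^2\sqrt n\,\|\eta-X\beta^*\|_2+C\phi^2(w)=o(n).\qquad∎$$

We can now localize the SMLE in both settings. We have $\|S\|_\infty\le C\sqrt{nL}$ by Lemma 1(a). For fixed designs this follows from (6) alone, without A3. By (4), $|S^Tw|\le C\rho\|w\|$ for sparse $w$.

For sparse $w$ with $\|w\|=C_1\rho$, (6) or (7) then gives $\ell_n(\beta^*+w)-\ell_n(\beta^*)\le(CC_1-cC_1^2)\rho^2$, where $c$ and $C$ do not depend on $C_1$. By concavity, for each fixed $C_2$,

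$$\|\beta\|_0\le K\ \text{ and }\ \ell_n(\beta)\ge\ell_n(\beta^*)-C_2\rho^2\quad\Longrightarrow\quad\|\beta-\beta^*\|=O(\rho). \tag{8}$$

In particular, the SMLE exists and lies within $O(\rho)$ of $\beta^*$.

The main step compares the SMLE with a competing model. Fix a non-random $s_0$ with $|s_0|\le q$ and $\Lambda(s_0)\le KL$, and let $R=s^*\cup s_0$. Let $\hat\beta$ be an SMLE of size $k\in[q,K]$, with support $\hat s$. Let $J$ be the union of the components of $\hat s\cup R$ that meet $R$. Define

$$T=\hat s\cap J,\qquad F=\hat s\setminus J,\qquad I=T\cap s^*\cap s_0,\qquad N=|J\setminus I|,\qquad d=|s_0|-|T|,$$

$$u=(1-\Pi_I)(\hat\beta_T-\beta^*),\qquad u_0=\Pi_{s_0}\beta^*-\beta^*,$$

$$\Delta=\tfrac12(\|u\|^2-\|u_0\|^2)-dL,\qquad B=NL+\|u\|^2+\|u_0\|^2 .$$

Then $|d|\le N$, and $u,u_0\in V_J\ominus V_I$. Also $\|u_0\|^2/2=\Lambda(s_0)$, and $\|u\|^2/2\ge\Lambda(T)$ because $\beta^*+u\in V_T$. The quantity $\Delta$ is the gain from replacing $T$ by $s_0$ when each place costs $L$.

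**Lemma 3.** *Under either set of conditions and for every $\epsilon>0$, with probability tending to one, $\Delta\le\epsilon B$ for all $k\in[q,K]$ and all maximizers $\hat\beta$.*

We deduce the theorems before proving this lemma.

### Proof of Theorems 1 and 2 (the screening threshold)

(a) Suppose $\Gamma_n\ge(1+\epsilon_0)L$ with $\epsilon_0>0$. Take $s_0=s^*$, so that $u_0=0$. With $N_0=|s^*\setminus T|$ we have $N=2N_0-d$. Since $u=-\beta^*$ on $s^*\setminus T$, the eigenvalue condition and (3) give $\|u\|^2\ge cn\beta_{\min}^2N_0\ge cN_0L$. Lemma 3 therefore yields

$$(1-C\epsilon)\|u\|^2/2\le(1-\epsilon)dL .$$

Take $\epsilon$ small. If $N_0\ge1$, the left side is positive, so $d>0$. But then $\|u\|^2/2\ge\Lambda(T)\ge d\,\Gamma_n\ge(1+\epsilon_0)dL$, which contradicts the display. Hence $s^*\subset T\subset\hat s$.

(b) Suppose $\Gamma_n\le(1-\epsilon_0)L$ with $0<\epsilon_0\le1/2$. We first find $s_0$ with $d_0=q-|s_0|\ge1$ such that

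$$\Lambda(s_0)\le(1-\epsilon_0)d_0L,\qquad|s_0\setminus s^*|\le|s^*\setminus s_0|\le Cd_0 .$$

If $H_{jj}\beta_j^{*2}\le L$ for some $j\in s^*$, take $s_0=s^*\setminus\{j\}$. Otherwise $n\beta_{\min}^2\ge cL$, and by (3) a minimizer in (2) has these properties.

Suppose $s^*\subset\hat s$. Then $s^*\subset T$, so $|d|=-d=|T\setminus s^*|+d_0$ and $N\le C|d|$. For $\epsilon<1/2$, Lemma 3 gives

$$|d|L\le(1+2\epsilon)\Lambda(s_0)+C\epsilon|d|L\le\{(1+2\epsilon)(1-\epsilon_0)+C\epsilon\}|d|L .$$

This is impossible for small $\epsilon$. ∎

### Proof of Lemma 3 (fixed designs)

We begin with three facts that hold in both settings. We may assume $N\ge1$, since otherwise $\Delta=B=0$. The letter $\omega$ ranges over the components of $F$.

First, (4), (5) and (8) give $\|\hat\beta_T-\beta^*\|^2+\sum_\omega\|\hat\beta_\omega\|^2=O(\rho^2)$. Hence $B=O(\rho^2)$.

Second, by Lemma 1(b),

$$f(u_0)-f(u)=\Delta+dL+o(B). \tag{9}$$

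Third, call $G$ *fresh* if it consists of features supplied by Lemma 1(c) for the set $\hat s\cup R$. Let $\gamma^G\in V_G$ have entries $S_j/H_{jj}$. By Lemma 1(a) and (c), for $j\in G$,

$$f(\gamma^{\{j\}})=\|\gamma^{\{j\}}\|^2/2=\{1+o(1)\}L. \tag{10}$$

Now assume A1–A3. If $d>0$, delete whole components of $F$ until at least $d$ features are deleted or $F$ is exhausted. If $d\le0$, delete nothing. Let $E$ be the deleted set, with $\nu$ features in $\nu_0\le d_+$ components. Take a fresh $G$ of size $g=(\nu-d)_+$, and put

$$w=u_0-u-\hat\beta_E+\gamma^G .$$

We have $\hat\beta_T-u+u_0=\Pi_{s_0}\beta^*+\Pi_I(\hat\beta_T-\beta^*)\in V_{s_0}$. So $\hat\beta+w$ has at most $\max(|\hat s|,|s_0|)\le k$ non-zero entries.

Every point $\beta^*+a$ on the segment from $\hat\beta$ to $\hat\beta+w$ satisfies $\|a\|=O(\rho)$ and $\|a\|_1=O(K\sqrt{L/n})=o(1)$. Taylor's formula and A1 give

$$\|\nabla\ell_n(\beta^*+a)-S+Ha\|_\infty\le C\sum_i(x_i^Ta)^2=O(KL)=o(\sqrt{nL/q}).$$

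So along this segment we may replace the increment of $\ell_n$ by that of $f$, with error $o(\sqrt{nL/q})\|w\|_1$. By (5) and A3, deleting the entries of $H$ between the separated sets $J$, $\omega$ and $\{j\}\subset G$ causes an error of the same order. Since $u$ and $u_0$ are orthogonal to $V_I$, the optimality of $\hat\beta$ gives

$$0\ge f(u_0)-f(u)-\sum_{\omega\subset E}f(\hat\beta_\omega)+\sum_{j\in G}f(\gamma^{\{j\}})-o(\sqrt{nL/q})\|w\|_1 .$$

As $|J|\le q+N\le2qN$, (4) yields

$$\sqrt{n/q}\,\|w\|_1\le C\Big\{\sqrt N\|u-u_0\|+\sum_{\omega\subset E}\sqrt{|\omega|}\,\|\hat\beta_\omega\|+g\lambda\Big\}.$$

The error term is therefore $o\{B+(\nu+g)L+\sum_{\omega\subset E}\|\hat\beta_\omega\|^2\}$. Lemma 1(a) and maximization over $\|\hat\beta_\omega\|$ give $f(\hat\beta_\omega)+o(\|\hat\beta_\omega\|^2)\le L+o(|\omega|L)$. With (9) and (10), we obtain

$$\Delta+(d+g-\nu_0)L\le o\{B+(\nu+g)L\}.$$

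If $d\le0$, then $d+g-\nu_0=0$ and $\nu+g\le N$. If $d>0$, then $d+g-\nu_0\ge g$ and $\nu+g\le N+2g$. In both cases $\Delta\le o(B)$. ∎

### Proof of Lemma 3 (Gaussian designs)

The gradient expansion above is too crude when $K$ is large. We replace it by the following lemma. For $I\subset s^*$, put $z=\beta^*-\Pi_I\beta^*$. Given a constant $C_0$, call $(I,J')$ *admissible* if $R\subset J'$, $J'\ne I$, $|J'|\le4K$ and $\|z\|\le C_0\rho$.

**Lemma 4.** *Assume A1′–A3′. For each admissible pair, let at most $K+2$ random functions $h:\mathbb R^n\to\mathbb R$ be given. Suppose each is $C_0\rho$-Lipschitz and is determined by $y$, the columns $X_I$, and $X(1-\Pi_{J'})$. Let $\bar h(t)$ be the integral of $h$ against the centred normal law with independent coordinates of variance $t^2/(nv)$. Then, with probability tending to one,*

$$h(Xw)=\bar h(\|w\|)+o(|J'\setminus I|L+\|z\|^2+\|w\|^2),$$

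*uniformly over these pairs and functions and over $w\in V_{J'}\ominus V_I$ with $\|w\|\le C_0\rho$.*

*Proof.* Put $N'=|J'\setminus I|$ and $\chi=N'L+\|z\|^2$. Let $P_I$ be the law of the data when the coefficient vector is $\beta^*-z\in V_I$. Let $\Omega$ be the event on which Lemmas 1 and 2 hold. On $\Omega$, Lemma 1(b) with $J=R$ gives

$$\log\frac{dP}{dP_I}=\ell_n(\beta^*)-\ell_n(\beta^*-z)\le|S^Tz|+C\|z\|^2\le C_3\chi. \tag{11}$$

Fix $w\in V_{J'}\ominus V_I$. The Gaussian vector $Xw$ is uncorrelated with $X_I$ and $X(1-\Pi_{J'})$. Under $P_I$ the response depends on $X$ only through $X_I$, so $Xw$ is independent of $h$. Its coordinates are independent with variance $\|w\|^2/(nv)$. For a large constant $C_4$, Gaussian concentration gives

$$P_I\big\{|h(Xw)-\bar h(\|w\|)|>C_4\rho\|w\|\sqrt{\chi/n}\big\}\le2e^{-(C_3+3)\chi}.$$

Apply this on a $(1/n)$-net of the ball of radius $C_0\rho$, which has at most $(3n^2)^{N'}=p^{o(N')}$ points. The set $J'\setminus I$ determines the pair, so at most $p^{N'}$ pairs have a given $N'$. By (11), the $P$-probability that $\Omega$ and one of these exceptional events both occur is at most $\sum_{N'\ge1}p^{-2N'+o(N')}=o(1)$.

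On $\Omega$, passing from the net to the ball costs $O(\rho/n)$. The lemma follows because $\rho/\sqrt n\to0$. ∎

We return to Lemma 3 and suppose that $\Delta>\epsilon B$. We need some preliminary bounds.

Since $s^*\setminus I=(s^*\setminus T)\cup(s^*\setminus s_0)$, Condition A2′ gives

$$\|z\|^2\le Cn\|\beta^*_{s^*\setminus I}\|_2^2\le C(\|u\|^2+\|u_0\|^2)\le CB=O(\rho^2). \tag{12}$$

If $|J'|\le4K$ and $\gamma$ is supported on at most $K$ features separated from $J'$, then (4) and (5) give

$$\|\Pi_{J'}\gamma\|\le CKn^{-2}\|\gamma\|. \tag{13}$$

All coefficient increments below have norm $O(\rho)$. Cross terms between separated sets, and projections of the form (13), therefore contribute only $O(Kn^{-2}\rho^2)=o(1)$ to scores and inner products.

Replacing $\theta_1$ by $x_1^T(\beta^*-z)$ in the definitions of $M$ and $v$ causes a relative error $O(\|z\|/\sqrt n)=o(1)$, since $b'''$ is bounded. If $w$ is orthogonal to $V_I$, then $x_1^Tw$ is independent of the features in $I$. For such $w$ and any $w'$, it follows that

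$$nw^TMw'=\langle w,w'\rangle+o(\|w\|\|w'\|). \tag{14}$$

Put $r=y-b'\{X(\beta^*-z)\}$. For $w\in V_{J'}\ominus V_I$ with $(I,J')$ admissible, the mean value theorem, (7) and (14) give

$$r^TXw=S^Tw+\langle z,w\rangle+o(\|z\|\|w\|). \tag{15}$$

*Step 1: $F$ contains many isolated features of typical size.* Let $\hat\alpha$ maximize $\ell_n$ over $V_I$. By (11) and (8), $\|\hat\alpha-\beta^*\|=O(\rho)$. The vector $\zeta=b'\{X(\beta^*-z)\}-b'(X\hat\alpha)$ is determined by $(y,X_I)$, and $\|\zeta\|_2=O(\rho)$.

Apply Lemma 4 to $h(\xi)=\zeta^T\xi$, for which $\bar h=0$. Here we set $h=0$ if $\hat\alpha$ does not exist or $\|\zeta\|_2>C_0\rho$. The residual at $\hat\alpha$ is $r+\zeta$, and the score at $\hat\alpha$ vanishes on $V_I$. Let $a\in V_I$ and $w\in V_{J'}\ominus V_I$ have norm $O(\rho)$. Expanding at $\hat\alpha$ and using (7), (14) and (15), we obtain

$$\ell_n(\hat\alpha+a+w)=c_I+f(w-z)-\{\tfrac12+o(1)\}na^TMa+o(|J'\setminus I|L+\|z\|^2+\|w\|^2), \tag{16}$$

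where $c_I=\ell_n(\hat\alpha)+S^Tz+\|z\|^2/2$.

Take a fresh $G$ of size $(|F|-d)_+$, and let $J'=J\cup F\cup G$. The SMLE has the form in (16) with $w=z+u+(1-\Pi_I)\hat\beta_F$. Compare it with

$$\hat\alpha+z+u_0+(1-\Pi_I)\gamma^G .$$

This vector is supported on $s_0\cup G$, which has at most $k$ elements. Write $t_\omega=\|\hat\beta_\omega\|$. Optimality of $\hat\beta$, together with (9), (10), (12) and (16), gives

$$\Delta+\sum_\omega\{|\omega|L-f(\hat\beta_\omega)\}\le o\Big(B+|F|L+\sum_\omega t_\omega^2\Big).$$

By Lemma 1(a), $f(\hat\beta_\omega)\le L-(t_\omega-\lambda)^2/2+o(|\omega|L+t_\omega^2)$. Also $t_\omega^2\le2(t_\omega-\lambda)^2+4L$. Therefore

$$\Delta+\sum_\omega\big\{(|\omega|-1)L+(t_\omega-\lambda)^2/4\big\}\le o(B+|F|L).$$

Since $\Delta>\epsilon B$, we conclude that $B=o(|F|L)$ and that the sum is $o(|F|L)$. So all but $o(|F|)$ features of $F$ form components of size one with $t_\omega=\{1+o(1)\}\lambda$.

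*Step 2: an exchange that preserves variance.* Fix a large constant $\kappa$ and let $\nu=\lceil\kappa B/L\rceil$. Since $B\ge L$, we have $\nu=o(|F|)$. Let $E$ consist of $\nu$ of the isolated features just found. By Step 1 and Lemma 1(a),

$$\|\hat\beta_E\|^2=\{2+o(1)\}\nu L,\qquad S^T\hat\beta_E\le\{2+o(1)\}\nu L .$$

Note that $|d|\le B/L\le\nu/\kappa$. Now take a fresh $G$ of size $\nu-d$, and let $J'=J\cup E\cup G$. Define two vectors in $V_{J'}\ominus V_I$ by

$$w=z+u+(1-\Pi_I)\hat\beta_E,\qquad w'=z+u_0+\tau(1-\Pi_I)\gamma^G .$$

Put $A=\|z+u\|^2-\|z+u_0\|^2$. By (12), $|A|\le CB\le C\nu L/\kappa$. For large $\kappa$ we can therefore choose a bounded $\tau>0$ such that $\|w'\|=\|w\|$. It satisfies $\tau^2\|\gamma^G\|^2=2\nu L+A+o(\nu L)$. By (10), $S^T\gamma^G=\|\gamma^G\|^2+o(1)=\{2+o(1)\}(\nu-d)L$. Hence

$$\tau S^T\gamma^G=\{(2\nu L+A)(2\nu L-2dL)\}^{1/2}+o(\nu L)\ge2\nu L+A/2-dL-CB/\kappa-o(\kappa B),$$

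where $C$ does not depend on $\kappa$. Moreover, $S^T(u_0-u)=o(B)$ by Lemma 1(b), and

$$A/2+\langle z,u_0-u\rangle=(\|u\|^2-\|u_0\|^2)/2.$$

Substituting these relations into (15) gives

$$r^TX(w'-w)\ge\Delta-CB/\kappa-o(\kappa B). \tag{17}$$

*Step 3: the rest of the fit is unaffected by the exchange.* Let $C_1$ be a large constant. For an admissible pair and an integer $0\le l\le K$, let $\mathcal C$ be the set of vectors $\eta=X\alpha+X(1-\Pi_{J'})\gamma$ such that

- $\alpha\in V_I$;
- $\gamma$ is supported on at most $l$ features separated from $J'$, and $\|\gamma\|\le C_1\rho$;
- $\|\eta-X(\beta^*-z)\|_2\le C_1\rho$.

This set contains $X(\beta^*-z)$. For $\|\xi\|_2\le C_1\rho$, define

$$h(\xi)=\sup_{\eta\in\mathcal C}\sum_i\{y_i(\eta_i+\xi_i)-b(\eta_i+\xi_i)\}-r^T\xi,$$

and extend $h$ to $\mathbb R^n$ by Euclidean projection onto this ball. For fixed $\eta$, the gradient of the right side is $b'\{X(\beta^*-z)\}-b'(\eta+\xi)$, whose Euclidean norm is at most $2C_1\rho\sup b''$. So these $K+1$ functions satisfy the hypotheses of Lemma 4.

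Use the pair from Step 2 and $l=|F|-\nu$. Since $\|w\|=\|w'\|$, the terms $\bar h$ cancel, and Lemma 4 gives

$$h(Xw)-h(Xw')=o(\kappa B). \tag{18}$$

In the region considered, the log-likelihood is $O(\sqrt n)$-Lipschitz in the vector of linear predictors. By (7) and (13), replacing $X(1-\Pi_{J'})\gamma$ by $X\gamma$ changes it by $O(Kn^{-3/2}\rho)=o(1)$.

We have $\hat\beta=\alpha+w+\hat\beta_{F\setminus E}$ for some $\alpha\in V_I$, and $F\setminus E$ is separated from $J'$. For large $C_1$ the corresponding $\eta$ lies in $\mathcal C$, so

$$\ell_n(\hat\beta)\le h(Xw)+r^TXw+o(1).$$

On the other hand, for any $\alpha,\gamma$ in the definition of $\mathcal C$, the vector $\alpha+w'+\gamma$ has at most $|s_0|+(\nu-d)+(|F|-\nu)=|\hat s|$ non-zero entries. Optimality of $\hat\beta$ gives

$$h(Xw')+r^TXw'\le\ell_n(\hat\beta)+o(1).$$

These two inequalities and (18) show that $r^TX(w'-w)\le o(\kappa B)$. By (17), $\Delta\le CB/\kappa+o(\kappa B)$. For $\kappa>2C/\epsilon$ and large $n$, this contradicts $\Delta>\epsilon B$. ∎

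### Proof of Theorem 3 (optimality of the constant)

Let $a$ be a non-zero entry of $\beta^*$ of smallest absolute value, and let $\beta^0$ be $\beta^*$ with this entry set to zero. For $j$ outside the support of $\beta^0$, let $\beta^j$ be $\beta^0$ with $a$ placed in position $j$. Each $\beta^j$ is a permutation of $\beta^*$ and has the same $v$. Write $P_0$ and $P_j$ for the corresponding laws.

A rule $\tilde s$ with $|\tilde s|\le K$ has $P_0(j\in\tilde s)\le K/(p-q+1)$ for some such $j$. Under $P_j$, we have $aS_j=O_p(\sqrt L)$, and $M_{jj}=v+o(1)$ because $a\to0$. Taylor's formula and Lemma 2 then give

$$\log(dP_j/dP_0)=nva^2/2+o_p(L)=\Gamma_n+o_p(L).$$

For some $\epsilon_0>0$, this is at most $(1-\epsilon_0)L$ with $P_j$-probability tending to one. Since $K=p^{o(1)}$,

$$P_j(j\in\tilde s)\le o(1)+p^{1-\epsilon_0}K/(p-q+1)\to0.\qquad∎$$
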